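\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\begin{document}

\title{Dispersion of energy-constrained private and quantum communication over degradable channels with a gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines, up to a constant factor, the largest size of an energy-constrained quantum or private code for the pure-loss channel of transmissivity $1/2<\eta<1$ and for the quantum-limited amplifier. The codes are unassisted. Error is measured by infidelity, which for private codes accounts jointly for reliability and secrecy. If $n$ channel uses may carry at most $nN_S$ photons in total, then at every fixed error $\varepsilon\in(0,1)$ both optimal sizes have logarithm $nQ+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(1)$, where $Q$ is the energy-constrained capacity and $V$ is an explicit dispersion. If only the mean photon number is constrained, then the logarithm is $nQ-\sqrt{nV\ln n}+o(\sqrt n)$, with $Q$ and $V$ evaluated at $N_S/(1-\varepsilon)$. The converses rest on a bound for degradable channels whose exchange operator has a spectral gap. The same bound gives the normal approximation for both tasks, with remainder $o(\sqrt n)$, for finite-dimensional channels of this kind under a peak constraint on any energy observable, provided that the optimal input is unique and invertible and the dispersion is positive. For the erasure channel with erasure probability in $(0,1/2)$, the remainder is again $O(1)$.
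\end{abstract}
\maketitle

\section{Introduction}

The quantum and private capacities of a channel describe communication with vanishing error as the number $n$ of channel uses tends to infinity. An optical link operates with finite energy and with finite $n$. Wilde and Qi \cite{WQ} addressed the first limitation. Under natural finiteness conditions, they proved that both energy-constrained capacities of a degradable channel equal its constrained coherent information. In their conclusion they asked for a theory that addresses the second limitation as well.

Their main examples are the pure-loss channel of transmissivity $\eta\in(1/2,1)$ and the quantum-limited amplifier of gain $\kappa>1$. With $N_S>0$ photons per use, the capacities in nats are
\begin{equation}
Q=g(N_B)-g(N_E),\qquad g(x)\equiv(x+1)\ln(x+1)-x\ln x. \label{eq:Q}
\end{equation}
Here $(N_B,N_E)$ equals $(\eta N_S,(1-\eta)N_S)$ for loss and $(\kappa N_S+\kappa-1,(\kappa-1)(N_S+1))$ for the amplifier. Set $\beta_B\equiv\ln(1+1/N_B)$, $\beta_E\equiv\ln(1+1/N_E)$, and
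\begin{equation}
V\equiv\begin{cases}
N_S\,\eta(1-\eta)(\beta_E+\beta_B)^2 & \text{for loss},\\
(N_S+1)\,\kappa(\kappa-1)(\beta_E-\beta_B)^2 & \text{for the amplifier}.
\end{cases} \label{eq:V}
\end{equation}
Our main result is that the largest quantum or private code with infidelity at most $\varepsilon$ and at most $nN_S$ photons has a size $M$ satisfying
\begin{equation}
\ln M=nQ+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(1), \label{eq:main}
\end{equation}
where $\Phi$ is the standard normal distribution function. In particular, there is no term of order $\ln n$, and sending secret bits in place of qubits gains only a bounded number of them.

The difficulty lies in the converse. Tomamichel, Berta, and Renes \cite{TBR} gave a general second-order achievability bound and matched it for dephasing. Their converses, like those for private communication in \cite{WTB}, remain valid with classical assistance, and so they miss even the first term of \eqref{eq:main} for loss. Morgan and Winter \cite{MW} proved a pretty strong converse for degradable channels, and exponential strong converses are now known in finite dimensions \cite{Kondra,CT,BT,Wpriv}. Wilde \cite{Wloss} proved the strong converse for quantum communication over the pure-loss channel at unbounded energy, and listed the dispersion and the finite-energy threshold as open questions.

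Second-order terms have recently been found for both tasks over the erasure channel \cite{Wer}, by an argument specific to erasures that leaves the third-order term open. They are also known for quantum communication over finite-dimensional channels close to a reversible one \cite{lownoise}. Other recent results on bosonic channels concern energy-constrained two-way capacities \cite{Pir,Falco} and finite-blocklength classical communication \cite{WRG,photon}.

The contributions of this paper are as follows.
\begin{itemize}
\item Section~\ref{sec:conv} introduces a gap condition on a degradable channel. Under this condition, Theorem~\ref{thm:conv} bounds the fidelity of every private or quantum code by a tail probability of a sum of single-use observables.
\item Section~\ref{sec:finite} proves the energy-constrained normal approximation for both tasks over finite-dimensional channels with a gap, when the optimal input is unique and invertible and the dispersion is positive (Theorem~\ref{thm:finite}).
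\item Section~\ref{sec:gauss} proves \eqref{eq:main} (Theorem~\ref{thm:peak}). It then treats the average energy constraint of \cite{WQ}, for which the correction has order $\sqrt{n\ln n}$ (Theorem~\ref{thm:avg}). It also shows that the erasure channel with erasure probability in $(0,1/2)$ has no term of order $\ln n$ (Corollary~\ref{cor:er}).
\end{itemize}

Several ideas come from earlier work. The signed exchange of the environment with its degraded copy is due to \cite{MW}. Overlap estimates related to Lemma~\ref{lem:exchange} appear in \cite{Kondra,Wpriv}, and the dark mode of the beam splitter is used in \cite{Wloss}. Our use of the gap is modeled on spectral bounds for intersecting families \cite{Lovasz,Wilson,Friedgut}, with the three-circles theorem in place of the polynomial approximation of \cite{Kondra}. Photon-number sectors are central to \cite{Pir,Falco}. The rescaling $N_S\to N_S/(1-\varepsilon)$ occurs for other tasks in \cite{WW,Falco}, and the $\sqrt{n\ln n}$ effect of an average power constraint was found for classical channels in \cite{YCDP}.

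\section{Quantum information preliminaries}

\subsection{States and channels}

A channel $\mathcal N$ is specified by an isometry $U:\mathcal H_A\to\mathcal H_B\otimes\mathcal H_E$. Its complement is $\hat{\mathcal N}$, and $U_n\equiv U^{\otimes n}$. For a single-use observable $O$, let $O_n$ be the sum of its $n$ copies. Braces, as in $\{O_n\le a\}$, denote spectral projections. A system label on a vector denotes its marginal, $\pi$ is the maximally mixed state, and $F(\rho,\sigma)\equiv\Vert\sqrt\rho\sqrt\sigma\Vert_1^2$. Constants $C$ may change from line to line, but they never depend on $n$ or on the code.

For an input state $\omega$ with faithful outputs $\omega_B\equiv\mathcal N(\omega)$ and $\omega_E\equiv\hat{\mathcal N}(\omega)$, define the commuting observables
\begin{equation}
X\equiv-\ln\omega_B,\qquad Y\equiv-\ln\omega_E,\qquad Z\equiv X-Y .
\end{equation}
The mean of $Z$ in $U\omega U^\dagger$ is the coherent information $I_c(\omega)$.

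\subsection{Standard estimates}

Let $\dim\mathcal H_R\ge M$. Let $\Theta$ be $\sqrt{\dim\mathcal H_R/M}$ times a Haar-random co-isometry from $R$ onto an $M$-dimensional system $R'$, so that $\mathbb E\,\Theta^\dagger\Theta=I$. The decoupling theorem \cite[Theorem~3.3]{DBWR} gives the following for a finite-dimensional subnormalized state $\rho_{RE}$ and a state $\sigma_E$:
\begin{equation}
\rho_{RE}\le\nu I_R\otimes\sigma_E\quad\Longrightarrow\quad
\mathbb E\Vert\Theta\rho_{RE}\Theta^\dagger-\pi_{R'}\otimes\rho_E\Vert_1\le\sqrt{M\nu}. \label{eq:dec}
\end{equation}

For Hermitian matrices $H,H'$, a matrix $K$, and $w>0$, one has \cite[Section~VII.2]{Bhatia}
\begin{equation}
\Vert\{H\ge a+w\}K\{H'\le a\}\Vert\le\Vert HK-KH'\Vert/w. \label{eq:sep}
\end{equation}

Let $(\mathcal A,\mathcal A')$ be a uniformly random pair of disjoint subsets of an $N$-element set, with sizes $k,k'\ge1$. If $f$ and $f'$ are Hilbert-space-valued functions of mean zero, then
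\begin{equation}
|\mathbb E\langle f(\mathcal A)|f'(\mathcal A')\rangle|^2\le
\frac{kk'}{(N-k)(N-k')}\,\mathbb E\Vert f\Vert^2\,\mathbb E\Vert f'\Vert^2. \label{eq:kneser}
\end{equation}
Indeed, the Johnson graph on $l$-element subsets has second eigenvalue $l(N-l)-N$ \cite{BH}. Hence deleting a random element of an $l$-element set has squared second singular value $\frac{(l-1)(N-l)}{l(N-l+1)}$. The set $\mathcal A$ arises from the complement of $\mathcal A'$ by such deletions, and the product over $k<l\le N-k'$ telescopes.

We also use Esseen's smoothing inequality, the Berry--Esseen theorem, and Cram\'er's theorem \cite[Chapter~XVI]{Feller}. The last concerns a sum of $n$ i.i.d.\ variables with an exponential moment. It states that either tail at $u$ standard deviations is $(1+o(1))\Phi(-u)$, uniformly for $0\le u=o(n^{1/6})$.

\section{Energy-constrained quantum and private codes}

Let $G\ge0$ be an energy observable on $A$. A code meets the \emph{peak constraint} if its average input state $\bar\rho$ is supported in $\{G_n\le nP\}$. It meets the \emph{average constraint} if $\Tr\{G_n\bar\rho\}\le nP$.

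An \emph{entanglement transmission code} of size $M$ consists of an encoder and a decoder, applied to one share of a maximally entangled state $\Omega$ of Schmidt rank $M$. Its fidelity $F$ is that of the final state with $\Omega$.

A \emph{secret key transmission code} consists of input states $\rho^1,\ldots,\rho^M$, a POVM $\{\Lambda^m\}_{m=1}^M$ on $B^n$, and a target state $\gamma$ on $E^n$. Let $\sigma$ be the joint state of a uniform message, the decoded message, and $E^n$. The fidelity of the code is $F\equiv F(\sigma,\overline\Omega\otimes\gamma)$, where $\overline\Omega\equiv M^{-1}\sum_m|mm\rangle\langle mm|$. This joint criterion follows \cite{WTB,Wpriv}. Ref.~\cite{WQ} bounds reliability and secrecy separately, which is a different requirement at fixed error.

We write $M_{\rm q}(n,\varepsilon)$ and $M_{\rm p}(n,\varepsilon)$ for the largest sizes of these two kinds of codes with $F\ge1-\varepsilon$ under the peak constraint. Under the average constraint we write $\overline M_{\rm q}(n,\varepsilon)$ and $\overline M_{\rm p}(n,\varepsilon)$.

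Every extension of $\Omega$ has the form $\Omega\otimes\gamma$. By Uhlmann's theorem, measuring both shares thus turns an entanglement transmission code into a secret key transmission code with the same $\bar\rho$ and no smaller fidelity, as in \cite{WQ}. Therefore
\begin{equation}
M_{\rm q}\le M_{\rm p},\qquad\overline M_{\rm q}\le\overline M_{\rm p}.
\end{equation}
So it suffices to prove achievability for entanglement and converses for secret key.

\begin{definition}[Ideal vector]
An ideal vector of size $M$ has the form
\begin{equation}
|\Gamma\rangle=\frac1{\sqrt M}\sum_{m=1}^M|m\rangle\otimes\sqrt{\Lambda^m}\,|\gamma^m\rangle_{R_0B^nE^n},
\end{equation}
where $\{\Lambda^m\}$ is a POVM on $B^n$ and the unit vectors $\gamma^m$ have a common marginal $\gamma$ on $E^n$. We write $R$ for the message register together with $R_0$. Note that $\Vert\Gamma\Vert\le1$.
\end{definition}

\begin{lemma}\label{lem:ideal}
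For every secret key transmission code there are an ideal vector $\Gamma$ of the same size and a purification $\psi$ of $\bar\rho$ on $RA^n$ such that $\sqrt F=\langle\Gamma|U_n|\psi\rangle$.
\end{lemma}

\begin{proof}
Purify $\rho^m$ to $\psi^m$ with a sufficiently large system $R_0$, and set $\psi=M^{-1/2}\sum_m|m\rangle\otimes\psi^m$. By the block structure of $\sigma$, the number $\sqrt F$ is the average over $m$ of the root fidelity between $\gamma$ and the $E^n$ marginal of $\sqrt{\Lambda^m}U_n\psi^m$. Uhlmann's theorem supplies the vectors $\gamma^m$.
\end{proof}

\section{A converse for degradable channels with a gap}\label{sec:conv}

\subsection{The exchange bound}

For bounded operators $K,L:\mathcal H_B\to\mathcal H_E$, define an operator on $BE$ by
\begin{equation}
K\star L\equiv(I\otimes L)\,\mathrm{SWAP}_{BB}\,(I\otimes K^\dagger):\quad u\otimes v\mapsto K^\dagger v\otimes Lu. \label{eq:star}
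\end{equation}
This operation respects tensor products. For bounded self-adjoint $H$ on $B$ and $H'$ on $E$,
\begin{equation}
(H\otimes H')(K\star L)(H\otimes H')=(H'KH)\star(H'LH). \label{eq:absorb}
\end{equation}
Sums over an index $f$ may also be integrals. By \eqref{eq:star}, the sum $\sum_fK_f\star L_f$ converges weakly whenever $\sum_fK_fK_f^\dagger$ and $\sum_fL_fL_f^\dagger$ are bounded.

\begin{lemma}\label{lem:exchange}
For such families of operators from $B^n$ to $E^n$, every ideal vector of size $M$ satisfies
\begin{equation}
\Big|\langle\Gamma|\sum_fK_f\star L_f|\Gamma\rangle\Big|\le\frac1M
\Big(\sum_f\Tr\{K_fK_f^\dagger\gamma\}\Big)^{1/2}\Big(\sum_f\Tr\{L_fL_f^\dagger\gamma\}\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{align}
\Big|\langle\Gamma|\sum_fK_f\star L_f|\Gamma\rangle\Big|
&=\frac1M\Big|\sum_{m,f}\langle\gamma^m|(K_f\sqrt{\Lambda^m})\star(L_f\sqrt{\Lambda^m})|\gamma^m\rangle\Big|\\
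&\le\frac1M\sum_{m,f}\big(\Tr\{K_f\Lambda^mK_f^\dagger\gamma\}\Tr\{L_f\Lambda^mL_f^\dagger\gamma\}\big)^{1/2}.
\end{align}
The equality is \eqref{eq:absorb}. The inequality holds because the swap in \eqref{eq:star} is unitary and every $\gamma^m$ has marginal $\gamma$. Now apply Cauchy--Schwarz and $\sum_m\Lambda^m=I$.
\end{proof}

\subsection{The gap condition}

\begin{definition}[Gap]\label{def:gap}
A channel is degradable with a gap if there are Kraus operators $\{D_f\}$ of a channel $\mathcal D$ from $B$ to $E$, signs $s_f=\pm1$, and $\lambda\in(0,1)$ such that the exchange operator $J\equiv\sum_fs_fD_f\star D_f$ satisfies
\begin{equation}
JU=U,\qquad J\ge-\lambda I.
\end{equation}
\end{definition}

To interpret this, let $\widetilde D=\sum_fD_f\otimes|f\rangle$ be the isometry that produces a degraded copy $E'$. Then $J=\widetilde D^\dagger(\mathrm{SWAP}_{E'E}\otimes\sum_fs_f|f\rangle\langle f|)\widetilde D$ is a self-adjoint contraction. The equation $JU=U$ says that this signed swap fixes $\widetilde DU$, which is the symmetry of \cite{MW}. It implies $\mathcal D\circ\mathcal N=\hat{\mathcal N}$. The additional requirement is that the spectrum of $J$ avoid $-1$.

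Tensor products preserve the gap. So does restricting the input to a subspace and cutting $B$ and $E$ down to the supports of the outputs, since the restricted Kraus operators give a compression of $J$. Hadamard channels, for which $U=\sum_x|x\rangle\otimes|e_x\rangle\langle a_x|$ with unit vectors $e_x$, have a gap: the choice $D_x=|e_x\rangle\langle x|$ makes $J$ a projection. Section~\ref{sec:gauss} gives further examples.

Fix $\omega$. We write $O\prec\tau$ if
\begin{equation}
O=\sum_fK_f\star L_f,\qquad\sum_fK_f\omega_BK_f^\dagger\le\tau,\qquad\sum_fL_f\omega_BL_f^\dagger\le\tau
\end{equation}
for some families $K_f,L_f$. The first identity is meant entrywise in eigenbases of $\omega_B$ and $\omega_E$. If $O\prec\tau$ and $O'\prec\tau'$, then $O+zO'\prec\tau+|z|\tau'$. Also $O^{\otimes n}\prec\tau^{\otimes n}$ with respect to $\omega^{\otimes n}$. The following form of the gap covers both finite-dimensional and bosonic channels.

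\begin{condition}\label{cond}
There are $\lambda\in(0,1)$, $C_0>0$, and contractions $J_z$, analytic in $|z|<1$, such that $J_0\ge UU^\dagger$ and, for all sufficiently small $t>0$,
\begin{equation}
J_z\prec e^{C_0t}\,\omega_E^{1-C_0t}\qquad\text{whenever }|z+\lambda|\le t.
\end{equation}
\end{condition}

\begin{lemma}\label{lem:fingap}
A finite-dimensional channel that is degradable with a gap satisfies Condition~\ref{cond} for every $\omega$ with faithful outputs.
\end{lemma}

\begin{proof}
Let $J^\pm$ be the positive and negative parts of $J$, and set
\begin{equation}
J_z\equiv J^++zJ^-/\lambda=J+(z+\lambda)J^-/\lambda.
\end{equation}
These are contractions, and $J_0=J^+\ge UU^\dagger$. We have $J\prec\mathcal D(\omega_B)=\omega_E$. Every matrix unit on $BE$ is of the form $K\star L$, so $J^-\prec C\omega_E$. Hence $J_z\prec(1+C|z+\lambda|)\omega_E$, which suffices because $\omega_E\le I$.
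\end{proof}

\subsection{The converse bound}

\begin{theorem}\label{thm:conv}
Suppose that Condition~\ref{cond} holds, and fix $c>0$. There is $c'>0$ such that, with $\Delta_n\equiv c'\ln^2n$, the following hold for all large $n$ and every ideal vector $\Gamma$ of size $M$.

(i) Let $\Pi_B\le\{X_n\le x\}$ and $\Pi_E\le\{Y_n\ge y\}$ be spectral projections of $X_n$ and $Y_n$, where $0\le y\le cn$ and $x-y\le\ln M-\Delta_n+1$. Then $\Vert U_n^\dagger(\Pi_B\otimes\Pi_E)\Gamma\Vert\le n^{-5}$.

(ii) Every vector $\psi$ on $RA^n$ of norm at most one satisfies
\begin{equation}
|\langle\Gamma|U_n|\psi\rangle|\le\Vert\{Z_n>\ln M-\Delta_n\text{ or }Y_n>cn\}U_n\psi\Vert+O(n^{-4}). \label{eq:conv}
\end{equation}
\end{theorem}

\begin{proof}
Let $\Gamma'=(\Pi_B\otimes\Pi_E)\Gamma$ and $h(z)\equiv\langle\Gamma'|J_z^{\otimes n}|\Gamma'\rangle$. This function is analytic and bounded by one in the unit disc, and $\Vert U_n^\dagger\Gamma'\Vert^2\le h(0)$.

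Set $t=1/[C_0(1+c)n]$. For $|z+\lambda|\le t$, write $J_z^{\otimes n}=\sum_fK_f\star L_f$ as provided by Condition~\ref{cond}. Then
\begin{equation}
\sum_f\Pi_EK_f\Pi_BK_f^\dagger\Pi_E\le e^{x+C_0tn}\,\Pi_Ee^{-(1-C_0t)Y_n}\Pi_E\le e^{x-y+1}I.
\end{equation}
The first inequality uses $\Pi_B\le e^x\omega_B^{\otimes n}$, and the second uses $C_0t(n+y)\le1$. The same bound holds for $L_f$. By \eqref{eq:absorb} and Lemma~\ref{lem:exchange}, we get $|h(z)|\le e^{2-\Delta_n}$ for $|z+\lambda|\le t$.

The automorphism $w\mapsto(w-\lambda)/(1-\lambda w)$ of the unit disc sends $\lambda$ to $0$, and it sends $|w|\le t/2$ into $|z+\lambda|\le t$. Hadamard's three-circles theorem, with radii $t/2<\lambda<1$, gives
\begin{equation}
h(0)\le\exp\Big[-(\Delta_n-2)\frac{\ln(1/\lambda)}{\ln(2/t)}\Big].
\end{equation}
This is at most $n^{-10}$ if $c'$ is large enough, which proves (i).

For (ii), define
\begin{equation}
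\Pi\equiv\sum_{y=0}^{\lfloor cn\rfloor}\{X_n\le y+1+\ln M-\Delta_n\}\otimes\{y\le Y_n<y+1\}.
\end{equation}
Part (i) gives $\Vert U_n^\dagger\Pi\Gamma\Vert=O(n^{-4})$, and $I-\Pi$ is dominated by the projection in \eqref{eq:conv}.
\end{proof}

\section{Normal approximation for finite-dimensional channels}\label{sec:finite}

In this section all channel systems are finite-dimensional, and $B$ and $E$ are the supports of $\mathcal N(I)$ and $\hat{\mathcal N}(I)$. For an invertible input state $\omega$, define
\begin{equation}
T\equiv U^\dagger ZU,\qquad S\equiv U^\dagger Z^2U-T^2\ge0,\qquad V\equiv\Tr\{S\omega\}.
\end{equation}
The operator $T$ is the gradient of $I_c$ at $\omega$, and $\Tr\{T\omega\}=I_c(\omega)$. Since $U^\dagger(ZU-UT)=0$, the cross terms vanish in
\begin{equation}
(Z_nU_n-U_nT_n)^\dagger(Z_nU_n-U_nT_n)=S_n. \label{eq:var}
\end{equation}
If $\omega$ attains $Q\equiv\max\{I_c(\rho):\Tr\{G\rho\}\le P\}$, then the Lagrange conditions are
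\begin{equation}
T=Q+\mu(G-P),\qquad\mu\ge0,\qquad\mu(\Tr\{G\omega\}-P)=0. \label{eq:kkt}
\end{equation}
In this case $V=\mathrm{Var}(Z)-\mu^2\,\mathrm{Var}(G)$. Thus the peak constraint removes the part of the coherent information variance of \cite{TBR} that is due to fluctuations of the input energy.

\begin{theorem}\label{thm:finite}
Let $\mathcal N$ be finite-dimensional and degradable with a gap. Suppose that the state $\omega$ attaining $Q$ is unique and invertible, and that $V>0$. Then for every $\varepsilon\in(0,1)$, both $\ln M_{\rm q}(n,\varepsilon)$ and $\ln M_{\rm p}(n,\varepsilon)$ equal
\begin{equation}
nQ+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+o(\sqrt n).
\end{equation}
\end{theorem}

We do not assume that $G$ commutes with $\omega$. The proof uses a central limit theorem for entangled inputs.

\begin{lemma}\label{lem:clt}
Let $V>0$, $\Vert\psi\Vert\le1$, and $\delta\equiv\Vert(S_n/n-V)\psi\Vert$. For all real $r$,
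\begin{equation}
\Big|\,\Vert\{Z_n>r\}U_n\psi\Vert^2-\langle\psi|\Phi\Big(\frac{T_n-r}{\sqrt{nV}}\Big)|\psi\rangle\Big|\le C(\delta+n^{-1/2})^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
The contractions $U^\dagger e^{iuZ}U$ and $e^{iuT}e^{-u^2S/2}$ agree to second order in $u$. Their $n$th tensor powers therefore differ in norm by at most $Cn|u|^3$. Taking $u=t/\sqrt n$ gives
\begin{equation}
\big|\langle\psi|U_n^\dagger e^{itZ_n/\sqrt n}U_n|\psi\rangle-e^{-t^2V/2}\langle\psi|e^{itT_n/\sqrt n}|\psi\rangle\big|\le t^2\delta/2+C|t|^3/\sqrt n.
\end{equation}
The second characteristic function is that of $T_n/\sqrt n$ plus an independent normal variable of variance $V$, whose law has bounded density. Apply Esseen's smoothing inequality with cutoff $(\delta+n^{-1/2})^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{Converse.} Fix $a\in\mathbb R$ and consider codes with $\ln M\ge nQ+a\sqrt{nV}$. We show that $\limsup F\le\Phi(-a)$. Take $\Gamma$ and $\psi$ from Lemma~\ref{lem:ideal}. Whenever we use \eqref{eq:conv}, we choose $c\ge\Vert Y\Vert$, so that the event $Y_n>cn$ is absent.

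Say that a bounded sequence of vectors $\xi$ \emph{obeys} $O_n\le a_n$ if $\Vert\{O_n>a_n+w_n\}\xi\Vert\to0$ for some $w_n=o(\sqrt n)$. This property survives multiplication by $\phi(O'_n/n)$ for any smooth $\phi$ and any observable $O'$. Indeed, $\Vert[e^{iuO'_n/n},O_n]\Vert\le|u|\,\Vert[O',O]\Vert$. We may take $\phi$ compactly supported, so Fourier inversion gives $\Vert[\phi(O'_n/n),O_n]\Vert=O(1)$. Now use \eqref{eq:sep} with $w=n^{1/4}$.

Fix $\delta>0$. Choose a smooth partition of unity $\phi_-+\phi_0+\phi_+=1$, with supports in $(-\infty,V-\delta]$, $[V-2\delta,V+2\delta]$, and $[V+\delta,\infty)$, respectively. Each vector $\psi_i\equiv\phi_i(S_n/n)\psi$ obeys $G_n\le nP$. By \eqref{eq:kkt}, the vector $\psi_0$ obeys $T_n\le nQ$. Theorem~\ref{thm:conv} and Lemma~\ref{lem:clt} give
\begin{equation}
\limsup_n|\langle\Gamma|U_n|\psi_0\rangle|^2\le\Phi(-a)+C\delta^{1/4}. \label{eq:near}
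\end{equation}

We treat $\psi_+$ with a different reference state. Let
\begin{equation}
\mathcal C_t\equiv\{\rho:\Tr\{G\rho\}\le P,\ \Tr\{S\rho\}\ge V+t\}.
\end{equation}
We claim that there are $\theta>0$ and an invertible state $\omega'$, with associated operators $Z'$ and $T'$, such that $\Tr\{T'\rho\}\le Q-3\theta$ on $\mathcal C_\delta$. This is vacuous if $\mathcal C_\delta$ is empty. Otherwise, mixing $\omega$ with a point of $\mathcal C_\delta$ shows that $\max_{\mathcal C_t}I_c\to Q$ as $t\downarrow0$. By uniqueness, the maximizers tend to $\omega$. So a maximizer $\omega'$ is invertible for some $t\in(0,\delta]$. Its first-order optimality gives $\Tr\{T'\rho\}\le I_c(\omega')<Q$ on $\mathcal C_t\supseteq\mathcal C_\delta$, as claimed.

Let $\chi$ be a smooth step that equals zero below $Q-2\theta$ and one above $Q-\theta$. Set $\xi=\chi(T'_n/n)\psi_+$. This vector obeys $G_n\le nP$ and $-S_n\le-n(V+\delta)$. If $\Vert\xi\Vert$ did not tend to zero, then the average single-use marginals of $\xi/\Vert\xi\Vert$ would have a limit point $\rho\in\mathcal C_\delta$ with $\Tr\{T'\rho\}\ge Q-2\theta$. This is impossible, so $\Vert\xi\Vert\to0$.

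The remainder $\psi_+-\xi$ is supported in $\{T'_n\le n(Q-\theta)\}$. By \eqref{eq:sep} and \eqref{eq:var},
\begin{equation}
\Vert\{Z'_n\ge n(Q-\theta/2)\}U_n\psi_+\Vert\to0.
\end{equation}
Theorem~\ref{thm:conv}, applied with $\omega'$, gives $\langle\Gamma|U_n|\psi_+\rangle\to0$. The same argument applies to $\psi_-$. Letting $\delta\to0$ in \eqref{eq:near} proves the converse.

\emph{Achievability.} Let $|\omega\rangle$ purify $\omega$, and set $\hat G\equiv(G_n-n\Tr\{G\omega\})/\sqrt n$. Fix $\delta,\zeta>0$. Let $\psi$ be the normalization of $\{-\delta\le\hat G\le0\}|\omega\rangle^{\otimes n}$, which meets the peak constraint.

Unless $\hat G=0$, the law of $\hat G$ in $\omega^{\otimes n}$ converges, with all moments, to a nondegenerate normal law. Polynomials are dense in $L^2$ of that law. In either case there is a polynomial $p$, independent of $n$, such that $\psi'\equiv p(\hat G)|\omega\rangle^{\otimes n}$ satisfies $\Vert\psi-\psi'\Vert\le\zeta$ for large $n$. Since $\omega$ is invertible, $G|\omega\rangle=\widetilde G|\omega\rangle$ for some operator $\widetilde G$ on the purifying system. Hence $\psi'$ arises from $|\omega\rangle^{\otimes n}$ by an operator of polynomially bounded norm on the purifying systems, and
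\begin{equation}
\psi'_{A^n}\le n^C\omega^{\otimes n}. \label{eq:dom}
\end{equation}
By Hoeffding's inequality, $\Vert(S_n/n-V)\psi'\Vert\to0$. As $\zeta$ is arbitrary, the same holds for $\psi$. On the support of $\psi$ we have $T_n\ge nQ-\mu\delta\sqrt n$. For $r=nQ+a\sqrt{nV}$, Lemma~\ref{lem:clt} gives
\begin{equation}
\liminf_n\Vert\{Z_n>r\}U_n\psi\Vert^2\ge q\equiv\Phi(-a-\mu\delta/\sqrt V).
\end{equation}

Let $\Pi\equiv\sum_y\{X_n\ge y+r\}\otimes\{y\le Y_n<y+1\}\ge\{Z_n>r\}$, where $y$ ranges over $O(n)$ integers. Take $\zeta<\sqrt q/2$, so that $\Vert\Pi U_n\psi'\Vert$ is bounded away from zero, and let $\Xi$ be the normalization of $\Pi U_n\psi'$. Then $\liminf|\langle\Xi|U_n|\psi\rangle|\ge\sqrt q-2\zeta$.

By \eqref{eq:dom}, the $y$th term of $\Pi U_n\psi'$ has a $B^n$ marginal of norm at most $n^Ce^{-y-r}$. Its $RE^n$ marginal has the same norm and is supported in $\{y\le Y_n<y+1\}$. That marginal is therefore at most $n^Ce^{1-r}I\otimes\omega_E^{\otimes n}$. Summing the terms with Cauchy--Schwarz gives $\Xi_{RE^n}\le n^Ce^{-r}I\otimes\omega_E^{\otimes n}$, for a larger $C$.

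Lemma~\ref{lem:coding} in the appendix now provides codes with $\ln M=r-O(\ln n)$ and $\liminf\sqrt F\ge\sqrt q-2\zeta$. If $a<\Phi^{-1}(\varepsilon)$, this exceeds $\sqrt{1-\varepsilon}$ for small $\delta$ and $\zeta$.
\end{proof}

\section{Application to Gaussian quantum channels}\label{sec:gauss}

We now take $G=\hat n$ and $P=N_S$, and we let $\omega$ be the thermal state of mean photon number $N_S$. Then $\omega_B$ and $\omega_E$ are thermal with means $N_B$ and $N_E$. The constants $Q$ and $V$ are those in \eqref{eq:Q} and \eqref{eq:V}.

\subsection{Verification of the gap condition}

\begin{lemma}\label{lem:gaussgap}
The pure-loss channel with $\eta\in(1/2,1)$ and the amplifier with $\kappa>1$ are degradable with a gap, and they satisfy Condition~\ref{cond} for this $\omega$.
\end{lemma}

\begin{proof}
For the amplifier, $U\psi=\kappa^{-1/2}e^{t\hat b^\dagger\hat e^\dagger}(\kappa^{-\hat n/2}\psi\otimes|0\rangle)$ with $t^2=1-1/\kappa$. Projecting $B$ onto a coherent state $|\alpha\rangle$ thus leaves $E$ in $|t\bar\alpha\rangle$. The Kraus operators $D_\alpha=|t\bar\alpha\rangle\langle\alpha|$ give
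\begin{equation}
J=\int\frac{d^2\alpha}{\pi}\,|\alpha\rangle\langle\alpha|\otimes|t\bar\alpha\rangle\langle t\bar\alpha|.
\end{equation}
This operator is positive, fixes $U$, and satisfies $J\prec\omega_E$. Take $J_z=J$.

For loss, the range of $U$ is the vacuum of the mode $\hat d=\sqrt{1-\eta}\,\hat b-\sqrt\eta\,\hat e$. Set $J_z\equiv z^{\hat d^\dagger\hat d}$ and $\lambda\equiv(1-\eta)/\eta$, so that $J_0=UU^\dagger$. Between the vectors $|u,v)\equiv e^{u\hat b^\dagger+v\hat e^\dagger}|0,0\rangle$,
\begin{equation}
(u,v|J_z|u',v')=\exp[p\bar uu'+q\bar vv'+w(\bar uv'+\bar vu')],
\end{equation}
where $p=\eta+(1-\eta)z$, $q=1-\eta+\eta z$, and $w=\sqrt{\eta(1-\eta)}\,(1-z)$. Expanding in powers of $p$ and $q$ shows that $J_z=\sum_{i,l\ge0}K_{il}\star L_{il}$, with
\begin{equation}
L_{il}=\frac{p^{i/2}q^{l/2}}{\sqrt{i!\,l!}}\,\hat a^{\dagger l}w^{\hat n}\hat a^i
\end{equation}
and $K_{il}$ its complex conjugate in the Fock basis. The negative binomial series in $i$ and the binomial theorem in $l$ give, for $0<x\le1$,
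\begin{equation}
\sum_{i,l}L_{il}\,x^{\hat n}L_{il}^\dagger=\frac1{1-|p|x}\Big(|q|+\frac{|w|^2x}{1-|p|x}\Big)^{\hat n}, \label{eq:thermal}
\end{equation}
and likewise for $K_{il}$.

At $z=-\lambda$ we have $(p,q,w)=(1-\lambda,0,\sqrt\lambda)$. The operators $K_{i0}=L_{i0}$ are then the Kraus operators of the loss channel of transmissivity $\lambda$, which maps $\omega_B$ to $\omega_E$. So $J_{-\lambda}$ is an exchange operator as in Definition~\ref{def:gap}. For $x=N_B/(N_B+1)$, the prefactor and the base in \eqref{eq:thermal} are positive and Lipschitz in $z$ near $-\lambda$. Hence $J_z\prec e^{C|z+\lambda|(1+\hat n)}\omega_E$. This suffices because $\beta_E\hat n\le-\ln\omega_E$.
\end{proof}

\subsection{Photon-number sectors}

The $j$-photon space of $n$ modes is the symmetric subspace $\mathcal S_j\subset(\mathbb C^n)^{\otimes j}$, of dimension $d_j=\binom{n+j-1}{j}$. If $N$ photons enter and $k$ appear in the environment, then the receiver has $j=N-k$ photons for loss and $j=N+k$ for the amplifier. Let $\Pi_{N,k}$ project onto this sector $\mathcal S_j\otimes\mathcal S_k$.

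Counting photons at both outputs of one channel use is a measurement diagonal in the input Fock basis. Convolving the single-use laws gives
\begin{equation}
\Pi_{N,k}U_n=\sqrt{W(k|N)}\;\iota_{N,k},
\end{equation}
where $\iota_{N,k}$ is an isometry on $\mathcal S_N$ and vanishes on its complement. For loss, $W(\cdot|N)$ is binomial with parameters $N$ and $1-\eta$, and $\iota_{N,k}$ is the inclusion $\mathcal S_N\subset\mathcal S_j\otimes\mathcal S_k$. For the amplifier, $W(\cdot|N)$ is the law of a sum of $n+N$ independent geometric variables of mean $\kappa-1$. In both cases $\sup_NW(k|N)=O(n^{-1/2})$ when $k\ge nN_E/2$.

On a sector, $Z_n$ takes the value
\begin{equation}
Z_n=nQ+\beta_B(j-nN_B)-\beta_E(k-nN_E).
\end{equation}
At fixed $N$, it decreases by $\beta>0$ when $k$ increases by one, where $\beta=\beta_E+\beta_B$ for loss and $\beta=\beta_E-\beta_B$ for the amplifier. With $h\equiv nN_S-N$,
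\begin{equation}
\mathbb E[Z_n|N]=nQ-\mu h,\qquad\mathrm{Var}[Z_n|N]=nV-V'h. \label{eq:moments}
\end{equation}
Here $V'>0$ is a constant and $\mu=dQ/dN_S$. We have $\mu>0$, because $N_S\mu=N_B\beta_B-N_E\beta_E$ for loss, $(N_S+1)\mu=(N_B+1)\beta_B-N_E\beta_E$ for the amplifier, and $x\ln(1+1/x)$ increases to one while $(x+1)\ln(1+1/x)>1$. Finally, Stirling's formula gives
\begin{equation}
\ln\frac{d_j}{d_k}=Z_n+O\Big(1+\frac{(j-nN_B)^2+(k-nN_E)^2}{n}\Big) \label{eq:stirling}
\end{equation}
when $j/n$ and $k/n$ are near $N_B$ and $N_E$.

\begin{lemma}\label{lem:sectorcode}
For $M\le d_N$, there is an entanglement transmission code of size $M$ with inputs in $\mathcal S_N$ and
\begin{equation}
1-F\le\sum_kW(k|N)\min\big\{1,\sqrt{Md_k/d_j}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Apply $\iota_{N,k}$ to one share of a maximally entangled state on $\mathcal S_N$. By covariance under mode transformations and Schur's lemma, both output marginals are maximally mixed. Hence \eqref{eq:dec} applies with $\nu=d_k/d_j$. The map $\Theta$ selects a random $M$-dimensional code subspace, the same for all $k$. The receiver learns $k$ by measuring $j$ and applies the decoder given by Uhlmann's theorem. Its infidelity is at most the trace norm in \eqref{eq:dec}. Average over $k$ and $\Theta$.
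\end{proof}

For the converse, fix an ideal vector $\Gamma$ of size $M$ and a photon number $N$. Let $p_k$ be the probability of $k$ photons in $\gamma$, and define
\begin{equation}
x_k\equiv\iota_{N,k}^\dagger\Gamma,\qquad s_k\equiv\Vert\Pi_{N,k}\Gamma\Vert^2,\qquad b_k\equiv s_k-\Vert x_k\Vert^2,\qquad e_k\equiv\frac{d_jp_k}{Md_k}.
\end{equation}

\begin{lemma}\label{lem:sector}
For the amplifier, $\Vert x_k\Vert^2\le e_k$. For loss, if $k,k'\ge1$ and $k+k'\le N$, then
\begin{equation}
|\langle x_k|x_{k'}\rangle|\le\sqrt{\frac{kk'}{(N-k)(N-k')}}\,\sqrt{b_kb_{k'}}+\sqrt{e_ke_{k'}}. \label{eq:pair}
\end{equation}
\end{lemma}

\begin{proof}
For the amplifier, let $D_u=\sqrt{d_j}\,|\bar u^{\otimes k}\rangle\langle u^{\otimes j}|$, with $u$ uniform on the unit sphere of $\mathbb C^n$. In the range of $\iota_{N,k}$, projecting $B^n$ onto $u^{\otimes j}$ leaves $E^n$ in $\bar u^{\otimes k}$. So the positive operator $\int du\,D_u\star D_u$ fixes this range and dominates its projection. By Schur's lemma, $\int du\,D_uD_u^\dagger$ is $d_j/d_k$ times the projection onto $\mathcal S_k$. Apply Lemma~\ref{lem:exchange}.

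For loss, regard $\Pi_{N,k}\Gamma$ as a vector in $\mathcal H_R\otimes(\mathbb C^n)^{\otimes N}$. Let $\xi(\mathcal A)$ be this vector with the $k$ environment photons placed in the positions $\mathcal A$. Averaging over $\mathcal A$ symmetrizes it, so $\mathbb E\xi=x_k$ and $\mathbb E\Vert\xi-x_k\Vert^2=b_k$. Define $\xi'$ in the same way for $k'$, and put $j'=N-k'$.

Let $f$ run through an orthonormal basis of $(\mathbb C^n)^{\otimes(N-k-k')}$. Let $K_f:\mathcal S_j\to\mathcal S_{k'}$ and $L_f:\mathcal S_{j'}\to\mathcal S_k$ be contraction with $\langle f|$, extended by zero to the other sectors. For every disjoint pair $\mathcal A,\mathcal A'$, inserting this basis on the remaining positions gives
\begin{equation}
\langle\xi(\mathcal A)|\xi'(\mathcal A')\rangle=\langle\Gamma|\sum_fK_f\star L_f|\Gamma\rangle.
\end{equation}
The sum $\sum_fK_fK_f^\dagger$ is a partial trace of the projection onto $\mathcal S_j$, so it equals $d_j/d_{k'}$ times the projection onto $\mathcal S_{k'}$. The analogous statement holds for $L_f$. By Lemma~\ref{lem:exchange}, the right-hand side has modulus at most $\sqrt{e_ke_{k'}}$. Now average over $\mathcal A,\mathcal A'$, and apply \eqref{eq:kneser} to $\xi-x_k$ and $\xi'-x_{k'}$.
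\end{proof}

\subsection{Peak energy constraint}

\begin{theorem}\label{thm:peak}
Consider the pure-loss channel with $\eta\in(1/2,1)$ or the quantum-limited amplifier with $\kappa>1$. Fix $N_S>0$ and $\varepsilon\in(0,1)$. Then both $\ln M_{\rm q}(n,\varepsilon)$ and $\ln M_{\rm p}(n,\varepsilon)$ equal
\begin{equation}
nQ+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(1).
\end{equation}
\end{theorem}

Theorem~\ref{thm:conv} alone would leave a window of width $\Delta_n$. For loss, we close it by showing that any success just below the threshold is paid for by a failure just above it.

\medskip
\begin{proof}
\emph{Achievability.} Take $N=\lfloor nN_S\rfloor$, an integer $k_0=nN_E+O(\sqrt n)$, and $M=\lfloor d_{j_0}/d_{k_0}\rfloor$, where $j_0$ corresponds to $k_0$. We have $M\le d_N$, since the $B^n$ marginal in the proof of Lemma~\ref{lem:sectorcode} has rank $d_j\le d_Nd_k$. From $d_{l+1}/d_l=(n+l)/(l+1)$, the quantity $\ln(d_j/d_k)$ decreases by at least a fixed positive amount per unit of $k$ on $k\le k_0$. So Lemma~\ref{lem:sectorcode} gives
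\begin{equation}
1-F\le\Pr\{k>k_0\}+O(n^{-1/2}).
\end{equation}
By the Berry--Esseen theorem, this is at most $\varepsilon$ for a value of $k_0$ at which $Z_n=nQ+\sqrt{nV}\Phi^{-1}(\varepsilon)-O(1)$. Now use \eqref{eq:stirling}.

\emph{Converse.} Suppose that $\ln M\ge r\equiv nQ+a\sqrt{nV}$. We prove that
\begin{equation}
F\le\Phi(-a)+O(n^{-1/2}), \label{eq:goal}
\end{equation}
uniformly for bounded $a$. The converse follows on taking $a=\Phi^{-1}(\varepsilon)+C/\sqrt n$ with $C$ large. Take $\Gamma$ and $\psi$ from Lemma~\ref{lem:ideal}, and let $\psi_N$ be the $N$-photon component of $\psi$. Only values with $h=nN_S-N\ge0$ occur.

\emph{Step 1: reweighting the environment.} Let $\Pi_k$ project $E^n$ onto $\mathcal S_k$. Set $c_k\equiv p_k^{-1/2}\langle\Gamma|\Pi_kU_n|\psi\rangle$, omitting any $k$ with $p_k=0$. By Cauchy--Schwarz, $|c_k|\le\Vert\Pi_kU_n\psi\Vert$ and $F'\equiv\sum_k|c_k|^2\ge F$. Applying $\sum_kc_k(F'p_k)^{-1/2}\Pi_k$ to each $\gamma^m$ gives a new ideal vector. Its overlap with $U_n\psi$ is $\sqrt{F'}$, and its photon-number probabilities are $|c_k|^2/F'$. It suffices to bound $F'$, so we may assume that
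\begin{equation}
p_k\le\frac{\Vert\Pi_kU_n\psi\Vert^2}{F}\le\frac{C}{F\sqrt n}\qquad(k\ge nN_E/2). \label{eq:pk}
\end{equation}
Suppressing the index $N$, set $v_k\equiv\sqrt{W(k|N)/F}\,\psi_N$. Then
\begin{equation}
\sum_{N,k}2\re\langle x_k|v_k\rangle=2,\qquad\sum_{N,k}s_k\le1. \label{eq:two}
\end{equation}

\emph{Step 2: three kinds of sectors.} Call a sector \emph{good} if $Z_n\ge r-\mu h/2$. Call any other sector \emph{deep} if $Z_n\le r-\Delta_n$, and \emph{shallow} otherwise.

For good sectors we use
\begin{equation}
2\re\langle x_k|v_k\rangle\le s_k+\Vert v_k\Vert^2. \label{eq:good}
\end{equation}
For large $n$ we have $a\sqrt{nV}+\mu h/2\ge a\sqrt{nV-V'h}$. By \eqref{eq:moments} and the Berry--Esseen theorem, the good sectors have conditional probability at most $\Phi(-a)+O(n^{-1/2})$ when $h\le nN_S/2$. For larger $h$, Chebyshev's inequality bounds this probability by $O(1/n)$. Hence
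\begin{equation}
F\sum_{\rm good}\Vert v_k\Vert^2\le\Phi(-a)+O(n^{-1/2}). \label{eq:goodsum}
\end{equation}

Choose $c$ so large that $Y_n>cn$ has exponentially small probability, uniformly in $N\le nN_S$. There are $O(n^2)$ sectors with $Y_n\le cn$, and Theorem~\ref{thm:conv}(i) applies to each deep one. So all deep sectors together contribute $O(n^{-3})/\sqrt F$ to the first sum in \eqref{eq:two}.

Now fix an $N$ that has shallow sectors, so that $h=O(\ln^2n)$. These sectors are $k_0+1,\ldots,k_0+l$, where $k_0$ is the largest good value, $l=O(\ln^2n)$, and $k_0=nN_E+O(\sqrt n)$. By \eqref{eq:stirling} and \eqref{eq:pk},
\begin{equation}
e_{k_0+i}\le\frac{C}{F\sqrt n}\,e^{-\mu h/2-\beta i}\qquad(|i|\le l). \label{eq:ek}
\end{equation}
For the amplifier, Lemma~\ref{lem:sector} bounds the contribution of sector $k_0+i$ by $C(F\sqrt n)^{-1}e^{-\mu h/4-\beta i/2}$. The sum over $i\ge1$ and over $N$ is $O(n^{-1/2})/F$.

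\emph{Step 3: pairing sectors for loss.} Fix constants with $(1-\eta)/\eta<\theta<\alpha<1$. For real $t\in(0,l]$, pair the shallow sector $k=k_0+\lceil t\rceil$ with the good sector $k'=k_0-\lfloor\alpha t\rfloor$. For large $n$, \eqref{eq:pair} and \eqref{eq:ek} give
\begin{equation}
\Vert x_k\Vert^2\le\theta b_k+\epsilon(t),\qquad|\langle x_k|x_{k'}\rangle|\le\theta\sqrt{b_kb_{k'}}+\epsilon(t), \label{eq:hoffman}
\end{equation}
where $\epsilon(t)\equiv C(F\sqrt n)^{-1}e^{-\mu h/2-\beta(1-\alpha)t/2}$.

Consecutive binomial probabilities in this range have ratio $1+O(n^{-1/2})$, so $W(k|N)/W(k'|N)\to1$ uniformly. Thus $v_k=\sigma\sqrt\alpha\,v_{k'}$ for a number $0<\sigma\le\theta^{-1/2}$. It follows that
\begin{align}
&2\re\langle x_k|v_k\rangle+2\alpha\re\langle x_{k'}|v_{k'}\rangle-\alpha\Vert v_{k'}\Vert^2\nonumber\\
&\quad\le\Vert\sigma x_k+\sqrt\alpha\,x_{k'}\Vert^2\\
&\quad\le\Vert x_k\Vert^2+\alpha\Vert x_{k'}\Vert^2+(\theta^{-1}-1)\Vert x_k\Vert^2+2\sqrt{\alpha/\theta}\,|\langle x_k|x_{k'}\rangle|\\
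&\quad\le\Vert x_k\Vert^2+\alpha\Vert x_{k'}\Vert^2+(1-\theta)b_k+2\sqrt{\theta b_k\,\alpha b_{k'}}+3\epsilon(t)/\theta\\
&\quad\le s_k+\alpha s_{k'}+3\epsilon(t)/\theta. \label{eq:paired}
\end{align}
The first inequality completes the square in $\sqrt\alpha\,v_{k'}$. The second uses $\sigma^2\le1/\theta$, and the third uses \eqref{eq:hoffman}. The last is the inequality between the geometric and arithmetic means.

Integrate \eqref{eq:paired} over $t\in(0,l]$. Each shallow sector receives weight one. Each good sector receives weight at most one, because it occurs with the factor $\alpha$ on an interval of length at most $1/\alpha$. We cover its remaining weight with \eqref{eq:good}. The error terms, integrated over $t$ and summed over $N$, amount to $O(n^{-1/2})/F$.

\emph{Step 4: summation.} For both channels, \eqref{eq:two} now gives
\begin{equation}
2\le1+\sum_{\rm good}\Vert v_k\Vert^2+O(n^{-1/2})/F.
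\end{equation}
Multiplying by $F$ and using \eqref{eq:goodsum} proves \eqref{eq:goal}.
\end{proof}

\subsection{Average energy constraint}

\begin{theorem}\label{thm:avg}
Under the assumptions of Theorem~\ref{thm:peak}, both $\ln\overline M_{\rm q}(n,\varepsilon)$ and $\ln\overline M_{\rm p}(n,\varepsilon)$ equal
\begin{equation}
nQ-\sqrt{nV\ln n}+O\big(\sqrt{n/\ln n}\big),
\end{equation}
where $Q$ and $V$ are evaluated at the photon number $N_S'\equiv N_S/(1-\varepsilon)$.
\end{theorem}

\begin{proof}
Throughout, $\omega$ is the thermal state of mean $N_S'$.

\emph{Achievability.} Set $\delta=(n\ln n)^{-1/2}$ and $N=\lfloor(1-\delta)nN_S'\rfloor$. Let $k_0$ be the first integer at least $\sqrt{\ln n}$ standard deviations above the mean of $W(\cdot|N)$, and take $M=\lfloor n^{-4}d_{j_0}/d_{k_0}\rfloor$. Lemma~\ref{lem:sectorcode} and Cram\'er's theorem give a code with infidelity at most
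\begin{equation}
(1+o(1))\Phi(-\sqrt{\ln n})+n^{-2}\le\delta.
\end{equation}
By \eqref{eq:moments} and \eqref{eq:stirling}, its size is as claimed. Use its encoder with probability $(1-\varepsilon)/(1-\delta)$, and send the vacuum otherwise. The fidelity is at least $1-\varepsilon$, and the mean photon number is at most $nN_S$.

\emph{Converse.} Define $u_0>0$ by $\Phi'(u_0)=C_1/\sqrt n$, for a large constant $C_1$. Then $u_0=\sqrt{\ln n}-O(1/\sqrt{\ln n})$. Suppose that
\begin{equation}
\ln M-\Delta_n\ge r\equiv nQ+\mu-u_0\sqrt{nV}.
\end{equation}
Set $N_1\equiv nN_S'+1$. Choose $c$ so that $Y_n>cn$ has exponentially small probability for $N\le N_1$, and let $f(N)\equiv\Pr\{Z_n>r\text{ or }Y_n>cn\,|\,N\}$. We claim that
\begin{equation}
f(N)\le N/N_1+O(n^{-2})\quad\text{uniformly in }N. \label{eq:line}
\end{equation}

This is trivial for $N\ge N_1$. For $N<N_1$, the conditional mean of $Z_n$ is $r+u\sqrt{nV}$, where $u=u_0-\mu(N_1-N)/\sqrt{nV}$. If $u\ge0$, then the conditional variance is $nV+O(\sqrt{n\ln n})$, and Cram\'er's theorem gives
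\begin{equation}
\Pr\{Z_n\le r\,|\,N\}\ge\tfrac12\Phi(-u)\ge\tfrac12(u_0-u)\Phi'(u_0)=\frac{C_1\mu(N_1-N)}{2n\sqrt V}\ge1-\frac N{N_1}.
\end{equation}
If $u<0$ and $N\ge3N_1/4$, then $f(N)\le1/2+o(1)$ by the Berry--Esseen theorem. If $N<3N_1/4$, then $f(N)$ is exponentially small by the Chernoff bound. This proves \eqref{eq:line}.

Lemma~\ref{lem:ideal} and Theorem~\ref{thm:conv}(ii) now give, for large $n$,
\begin{equation}
F\le\sum_N\Vert\psi_N\Vert^2f(N)+O(n^{-4})\le\frac{nN_S}{nN_S'+1}+O(n^{-2})<1-\varepsilon.
\end{equation}
Hence every admissible code has $\ln M<r+\Delta_n$.
\end{proof}

\subsection{Special cases: erasure, amplitude damping, and unbounded energy}

The erasure channel of input dimension $d$ is the loss channel on $d$ modes restricted to one photon. Amplitude damping is the loss channel on one mode restricted to at most one photon. Both are therefore degradable with a gap when $\eta\in(1/2,1)$.

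\begin{corollary}\label{cor:er}
Consider the erasure channel with $d\ge2$, erasure probability $1-\eta\in(0,1/2)$, and no energy constraint. For every $\varepsilon\in(0,1)$, both $\ln M_{\rm q}(n,\varepsilon)$ and $\ln M_{\rm p}(n,\varepsilon)$ equal
\begin{equation}
\big[n(2\eta-1)+2\sqrt{n\eta(1-\eta)}\,\Phi^{-1}(\varepsilon)\big]\ln d+O(1).
\end{equation}
\end{corollary}

\begin{proof}
There are $N=n$ photons in $nd$ modes, and each output has at most one photon per channel use. The $j$-photon output space thus has dimension $d_j=\binom njd^j$. A maximally mixed input gives maximally mixed outputs in each sector, and discarding photons maps one such state to another. So Lemmas~\ref{lem:sectorcode} and~\ref{lem:sector} hold with these dimensions, once $K_f$ and $L_f$ are restricted to the output spaces. For $\omega=\pi$ we have $Z_n=(j-k)\ln d=\ln(d_j/d_k)$ on these sectors, and Lemma~\ref{lem:fingap} gives Condition~\ref{cond}. The proof of Theorem~\ref{thm:peak} applies with $h=0$.
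\end{proof}

\begin{remark}
For amplitude damping with $\eta\in(1/2,1)$, the coherent information is strictly concave. Indeed, equality in concavity would make the degrading channel reversible on two distinct outputs \cite{Petz}, whereas it strictly contracts trace distance. For $G=|1\rangle\langle1|$ and $P>0$, the optimal input is thus unique and mixed, and it is diagonal by phase covariance. If $t$ is its excited population, then Theorem~\ref{thm:finite} applies with
\begin{equation}
V=t\eta(1-\eta)\ln^2\Big(1+\frac{1-t}{\eta(1-\eta)t^2}\Big).
\end{equation}
\end{remark}

\begin{remark}
For loss with $\eta\in(1/2,1)$ and no energy constraint, the gap gives an explicit bound. We have $J_{-\lambda}^{\otimes n}\ge(1+\lambda)U_nU_n^\dagger-\lambda I$. Lemma~\ref{lem:exchange} and \eqref{eq:thermal} at $x=1$ then give $(1+\lambda)F-\lambda\le\lambda^{-n}/M$. So every private or quantum code with infidelity at most $\varepsilon<\eta$ satisfies
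\begin{equation}
\ln M\le n\ln\frac{\eta}{1-\eta}+\ln\frac{\eta}{\eta-\varepsilon}.
\end{equation}
For fixed $\varepsilon\in(0,\eta)$, this is tight up to $O(1)$. To see this, let $N\to\infty$ in Lemma~\ref{lem:sectorcode}, where $d_j/d_k\to\lambda^{1-n}$ in probability.
\end{remark}

\section{Conclusion}

We have determined the optimal sizes of private and quantum codes, up to a constant factor, for the pure-loss channel with $1/2<\eta<1$ and for the quantum-limited amplifier under a peak energy constraint. We also found the first two terms under an average constraint, and we proved the normal approximation for finite-dimensional channels satisfying the hypotheses of Theorem~\ref{thm:finite}. For these channels, the equality of private and quantum capacities in \cite{WQ} persists at second order.

Several questions remain. Our argument does not cover channels without a gap, such as loss at $\eta=1/2$, and Theorem~\ref{thm:finite} excludes optimal inputs that are singular or not unique. We have not treated separate reliability and secrecy parameters. It would also be useful to make the constant in Theorem~\ref{thm:peak} numerically tight.

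\appendix

\section{Random coding from a nonuniform input}

The following variant of the decoupling argument produces a maximally entangled input while keeping its support in a prescribed subspace. All systems are finite-dimensional.

\begin{lemma}\label{lem:coding}
Let $\psi\in\mathcal H_R\otimes\mathcal S$ be a unit vector, where $\mathcal S\subseteq\mathcal H_A^{\otimes n}$. Let $\Xi$ be a unit vector on $RB^nE^n$ with $\Xi_{RE^n}\le\nu I\otimes\sigma$ for a state $\sigma$. Set $\delta\equiv(M\nu)^{1/8}$. If $|\langle\Xi|U_n|\psi\rangle|>3\delta$, then there is an entanglement transmission code of size $M$, with inputs in $\mathcal S$, such that $\sqrt F\ge|\langle\Xi|U_n|\psi\rangle|-3\delta$.
\end{lemma}

\begin{proof}
Since $\Xi_R\le\nu I$, we have $|\langle\Xi|U_n|\psi\rangle|^2\le\nu\operatorname{rank}\psi_R$. The hypothesis thus forces both $\mathcal H_R$ and $\mathcal S$ to have dimension at least $M$.

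Let $\Pi=\{\psi_R>\sqrt{\nu/M}\}$ and $\varphi=(I-\Pi)\psi$. The rank of $\Pi$ is at most $\sqrt{M/\nu}$, so $\Vert\Pi\Xi\Vert\le\delta^2$. Apply \eqref{eq:dec} to $\Xi_{RE^n}$, and also to $\varphi_R\le\sqrt{\nu/M}\,I$ with a trivial environment.

By Uhlmann's theorem and the Powers--St\o rmer inequality, a trace-norm bound on marginals gives the same bound on the squared distance between suitable purifications. So there are a purification $\Xi_\Theta$ of $\pi_{R'}\otimes\Xi_{E^n}$, with $B^n$ enlarged if necessary, and a maximally entangled unit vector $\Omega_\Theta\in\mathcal H_{R'}\otimes\mathcal S$ such that
\begin{equation}
\mathbb E\Vert\Theta\Xi-\Xi_\Theta\Vert^2\le\delta^4,\qquad\mathbb E\big\Vert\Theta\varphi-\Vert\varphi\Vert\,\Omega_\Theta\big\Vert^2\le\delta^2.
\end{equation}
Using $\mathbb E\,\Theta^\dagger\Theta=I$ and Cauchy--Schwarz, we obtain
\begin{equation}
\mathbb E|\langle\Xi_\Theta|U_n|\Omega_\Theta\rangle|\ge|\langle\Xi|U_n|\varphi\rangle|-\delta^2-\delta\ge|\langle\Xi|U_n|\psi\rangle|-3\delta.
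\end{equation}
Choose $\Theta$ attaining at least this mean. The vector $\Omega_\Theta$ defines an isometric encoder. Since $R'$ is decoupled from $E^n$ in $\Xi_\Theta$, some decoder on $B^n$ recovers $\Omega$ from it exactly. Monotonicity of the fidelity shows that this decoder has the claimed performance.
\end{proof}

\begin{thebibliography}{99}
\bibitem{WQ} M. M. Wilde and H. Qi, Energy-constrained private and quantum capacities of quantum channels, IEEE Trans. Inf. Theory \textbf{64}, 7802 (2018), arXiv:1609.01997.
\bibitem{TBR} M. Tomamichel, M. Berta, and J. M. Renes, Quantum coding with finite resources, Nat. Commun. \textbf{7}, 11419 (2016).
\bibitem{WTB} M. M. Wilde, M. Tomamichel, and M. Berta, Converse bounds for private communication over quantum channels, IEEE Trans. Inf. Theory \textbf{63}, 1792 (2017).
\bibitem{MW} C. Morgan and A. Winter, ``Pretty strong'' converse for the quantum capacity of degradable channels, IEEE Trans. Inf. Theory \textbf{60}, 317 (2014).
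\bibitem{Kondra} T. V. Kondra, R. Brinster, H. Kampermann, D. Bru\ss, and N. Wyderka, Sharp quantum capacity thresholds: Exponential strong converses for degradable and antidegradable channels, arXiv:2608.01308.
\bibitem{CT} H.-C. Cheng and M. Tomamichel, No information transmission through quantum channels above capacity, arXiv:2609.08998.
\bibitem{BT} S. Beigi and M. Tomamichel, Strong converses for quantum channel capacities from blowing-up lemmata, arXiv:2609.11771.
\bibitem{Wpriv} M. M. Wilde, An exponential strong converse for private communication over degradable quantum channels, arXiv:2609.32515.
\bibitem{Wloss} M. M. Wilde, Strong converse for the quantum capacity of the pure-loss bosonic channel, arXiv:2609.16608.
\bibitem{Wer} M. M. Wilde, Second-order asymptotics for the quantum and private capacities of the erasure channel, arXiv:2611.32395.
\bibitem{lownoise} Quantum capacity of all low-noise channels: exact solution and high orders, arXiv:2612.20522.
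\bibitem{Pir} S. Pirandola, Energy-constrained two-way capacities of pure-loss and quantum-limited amplifier channels, arXiv:2610.06832.
\bibitem{Falco} A. Falco, F. A. Mele, V. Giovannetti, and L. Lami, Energy-constrained two-way capacities of the pure-loss channel, arXiv:2610.12365.
\bibitem{WRG} M. M. Wilde, J. M. Renes, and S. Guha, Second-order coding rates for pure-loss bosonic channels, arXiv:1408.5328.
\bibitem{photon} Photon-number fluctuations and exact capacity corrections for quantum optical communication, arXiv:2612.18969.
\bibitem{Lovasz} L. Lov\'asz, On the Shannon capacity of a graph, IEEE Trans. Inf. Theory \textbf{25}, 1 (1979).
\bibitem{Wilson} R. M. Wilson, The exact bound in the Erd\H{o}s--Ko--Rado theorem, Combinatorica \textbf{4}, 247 (1984).
\bibitem{Friedgut} E. Friedgut, On the measure of intersecting families, uniqueness and stability, Combinatorica \textbf{28}, 503 (2008).
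\bibitem{WW} M. M. Wilde and A. Winter, Strong converse for the classical capacity of the pure-loss bosonic channel, Probl. Inf. Transm. \textbf{50}, 117 (2014).
\bibitem{YCDP} W. Yang, G. Caire, G. Durisi, and Y. Polyanskiy, Optimum power control at finite blocklength, IEEE Trans. Inf. Theory \textbf{61}, 4598 (2015).
\bibitem{DBWR} F. Dupuis, M. Berta, J. Wullschleger, and R. Renner, One-shot decoupling, Commun. Math. Phys. \textbf{328}, 251 (2014).
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis} (Springer, 1997).
\bibitem{BH} A. E. Brouwer and W. H. Haemers, \emph{Spectra of Graphs} (Springer, 2012).
\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. (Wiley, 1971).
\bibitem{Petz} D. Petz, Sufficiency of channels over von Neumann algebras, Quart. J. Math. \textbf{39}, 97 (1988).
\end{thebibliography}

\end{document}
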